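# An Elementary Proof of a Uniform Deviation Bound for Empirical Information Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lazebnik and Raginsky stated a uniform bound on the gap between the empirical and the true information loss of a nearest-neighbor quantizer. We give a short, self-contained proof of this bound, with the original constants, when the sample size exceeds the feature dimension and the number of labels obeys an explicit upper limit. The limit is met whenever there are at most 170 labels per codevector. Neither condition appears in the original statement, but the bound is false if either is dropped, and the limit on the labels is optimal up to a constant factor. The proof replaces the codebook of class distributions by a binary table and estimates a single exponential moment.**

***Index Terms*—Quantization, information theory, relative entropy, uniform convergence, generalization bounds.**

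## I. Introduction

A quantizer that feeds a classifier should keep what the feature $X$ says about its label $Y$. Lazebnik and Raginsky [1] train such quantizers by minimizing a sample estimate of the *information loss* $I(X;Y)-I(K;Y)$, where $K$ is the index of the codevector nearest to $X$. Their statistical guarantee [1, Appendix B, eq. (29)] says that, with high probability, the training objective is close to its population value for all codebooks at once. An empirical minimizer is then nearly optimal.

This paper proves that guarantee from first principles. The main observation is that the loss is an affine function of the *code lengths* $-\log\pi_k(y)$ of the class distributions $\pi_k$ attached to the cells. These lengths lie in a cube, so the sampling error is bounded by its values at the vertices. Only finitely many loss functions then remain on any finite sample, and we can sum over them.

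One qualification is needed. Read as a claim about all parameter values, the bound in [1] is false. For $N$ samples in $\mathbb R^d$, $C$ codevectors, label set $\mathcal Y$ and accuracy parameter $\delta$, we prove it when
$$N\ge d+1\qquad\text{and}\qquad |\mathcal Y|\le C\max\{170,\;N\delta^2/6\}.\tag{1}$$
The first condition is implicit in the shatter coefficient estimate used in [1]. The second covers the regime $C\gg|\mathcal Y|$ for which the method was proposed [1, Section III-A], as well as every experiment in that paper.

Section II reviews related arguments. Section III states the bound and gives the whole proof, and Section IV discusses its consequences. The Appendix, which the proof does not use, shows that neither condition in (1) can be omitted.

## II. Previous Work

The objective of [1] builds on the clustering criterion of Dhillon et al. [2]. The only earlier argument for the deviation bound that we know of is the sketch in [1]. It treats the cells one at a time and imports three results: the Vapnik–Chervonenkis inequality [3], [4], a shatter coefficient bound for polyhedra [4], and a continuity theorem for entropy [5]. It also has a gap. Its Cauchy–Schwarz step [1, eq. (25)] bounds the sampling error of the loss by the sampling errors of the cell probabilities. For $C=1$ the latter vanish, while the former need not. Our proof uses neither this step nor the three imported results, and it handles all cells together.

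The individual devices have precedents. The closest is the inequality of Lugosi and Nobel [6] for families of partitions, which pays a factor of two per cell and then invokes the Vapnik–Chervonenkis inequality. Our binary tables similarly cost a factor of two per cell and label. Symmetrization with a second sample goes back to [3]. We apply it directly to the loss, in the standard form based on Jensen's inequality [7, Section 2.3]; Portier [8] gives a recent use of this form.

Inaba et al. [9] and Anthony [10] count Voronoi partitions through sign patterns of quadratic polynomials in the codevectors. We linearize the comparisons, so that Schläfli's recursion for hyperplanes (see [11]) suffices. Finally, continuity bounds for relative entropy in its first argument are known [12], [13], and comparison with an auxiliary mixture is used for conditional entropy in [14]. We need only a rough bound of this kind and derive it directly.

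## III. The Approach

Section III-A fixes notation and states the result. Section III-B removes the estimated posteriors, Section III-C counts the encoders, and Section III-D bounds the sampling error. Section III-E collects the constants.

### A. Background: The Deviation Bound

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)\in\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $J=|\mathcal Y|$ is finite. We assume $J\ge2$, since otherwise every loss is zero. Write $P_x$ for the conditional distribution of $Y$ given $X=x$. Let $\hat P_x$ be any estimate of it, possibly computed from the same sample, and put
$$P(N,\delta)=\Pr\Big(\sup_{x\in\mathcal X}\|P_x-\hat P_x\|_1>\delta\Big).$$
We write $D$ for relative entropy and $H$ for entropy. Logarithms are natural; a change of base rescales both sides of (3) below equally.

A codebook $\mathcal M=(m_1,\dots,m_C)\in\mathcal X^C$ encodes $x$ by the index $K_{\mathcal M}(x)$ of its nearest codevector, with ties going to the smallest index. Fix $0<\theta\le1/J$. Throughout, $\Pi=(\pi_1,\dots,\pi_C)$ ranges over tuples of distributions on $\mathcal Y$ with $\pi_k(y)\ge\theta$ for all $k,y$. The true and empirical losses are
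$$L(\mathcal M,\Pi)=\mathbb E\,D(P_X\|\pi_{K_{\mathcal M}(X)}),\qquad 
\hat L(\mathcal M,\Pi)=\frac1N\sum_{i=1}^N D(\hat P_{X_i}\|\pi_{K_{\mathcal M}(X_i)}).$$
Let $L_N$ be defined like $\hat L$, with $P_{X_i}$ in place of $\hat P_{X_i}$. We abbreviate
$$B=\log\frac1\theta,\qquad A=\frac{eN}{d+1},\qquad r=(d+1)(C-1).$$

**Theorem.** *Let $0<\delta<1/2$ and assume (1). With probability at least*
$$1-8CA^r e^{-N\delta^4/128}-P(N,\delta),\tag{2}$$
*we have*
$$\sup_{\mathcal M,\Pi}\big|L(\mathcal M,\Pi)-\hat L(\mathcal M,\Pi)\big|\le\Delta\triangleq C\delta\log\frac{J}{\theta^2\delta}.\tag{3}$$
*On the same event, every minimizer $(\mathcal M^*,\Pi^*)$ of $\hat L$ satisfies*
$$0\le L(\mathcal M^*,\Pi^*)-\inf_{\mathcal M,\Pi}L(\mathcal M,\Pi)\le2\Delta.\tag{4}$$

We work on a complete probability space, so that suprema of jointly Borel functions over Borel parameter sets are measurable.

### B. Removing the Estimated Posteriors

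Let $p,q,\pi$ be distributions on $\mathcal Y$ with $\|p-q\|_1\le\delta$ and $\pi\ge\theta$. Put $t=\delta/2$ and $g=\log(t+p/\pi)$. Then
$$D(p\|\pi)\le\sum_y p(y)g(y),\qquad D(q\|\pi)\ge\sum_y q(y)g(y)-\log(1+t).$$
The first inequality holds term by term, and the second is a rearrangement of $D\big(q\,\|\,\frac{p+t\pi}{1+t}\big)\ge0$.

The values of $g$ lie in an interval of length $\log(1+w)$, where $w=1/(\theta t)\ge4$. The positive and negative parts of $p-q$ have the same mass, which is at most $t$. Subtracting the two inequalities therefore gives
$$D(p\|\pi)-D(q\|\pi)\le t\log(1+w)+t\le2t\log w,$$
since $e(1+w)\le w^2$ for $w\ge4$. The roles of $p$ and $q$ can be exchanged. Applying this at each $X_i$ shows that, with probability at least $1-P(N,\delta)$,
$$\sup_{\mathcal M,\Pi}|L_N-\hat L|\le\delta\log\frac{2}{\theta\delta}.\tag{5}$$

### C. Counting the Encoders

We claim that, for $N\ge d+1$ and any points $x_1,\dots,x_{2N}$,
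$$\#\big\{(K_{\mathcal M}(x_1),\dots,K_{\mathcal M}(x_{2N})):\mathcal M\in\mathcal X^C\big\}\le(CA)^r.\tag{6}$$
This is clear for $C=1$, so let $C\ge2$. The index $K_{\mathcal M}(x)$ is the least $k$ minimizing
$$s_k(x)=\|x-m_k\|^2-\|x-m_C\|^2.$$
Each $s_k$ is affine in $x$ and $s_C=0$, so the coefficients of $s_1,\dots,s_{C-1}$ form a point of $\mathbb R^r$. Subtracting $(C-k)\eta$ from $s_k$, for small $\eta>0$, removes all ties at the $x_i$ without changing the selected indices. The resulting point avoids the $n=NC(C-1)$ hyperplanes $\{s_j(x_i)=s_k(x_i)\}$, $j<k$, and the region in which it lies determines all the indices.

Let $R(n,r)$ be the largest number of regions formed by at most $n$ hyperplanes in $\mathbb R^r$, with $R(0,r)=R(n,0)=1$. A new hyperplane adds one region for each piece into which the earlier ones cut it. Hence $R(n,r)\le R(n-1,r)+R(n-1,r-1)$, and induction gives $R(n,r)\le(1+u)^nu^{-r}$ for $0<u\le1$. Taking $u=r/n=(d+1)/(NC)$ yields $R(n,r)\le(en/r)^r=(CA)^r$, which proves (6).

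### D. Passing to Binary Tables

For a table $a\in[0,1]^{C\times J}$, define
$$f_{\mathcal M,a}(x)=\sum_yP_x(y)\,a(K_{\mathcal M}(x),y)-\frac{H(P_x)}{B}.$$
Since $0\le H(P_x)\le\log J\le B$, we have $|f_{\mathcal M,a}|\le1$. The normalized code lengths $a(k,y)=-\log\pi_k(y)/B$ form such a table, and for it $f_{\mathcal M,a}(x)=D(P_x\|\pi_{K_{\mathcal M}(x)})/B$.

For a fixed sample and a fixed $\mathcal M$, the sum $\sum_i\big(f_{\mathcal M,a}(X_i)-\mathbb Ef_{\mathcal M,a}(X)\big)$ is affine in $a$. Its absolute value is therefore largest at a vertex of the cube. Let $\mathcal F$ consist of the functions $\pm f_{\mathcal M,a}$ with $\mathcal M$ arbitrary and $a\in\{0,1\}^{C\times J}$. Then
$$\frac NB\sup_{\mathcal M,\Pi}|L-L_N|\le Z\triangleq\sup_{f\in\mathcal F}\sum_{i=1}^N\big(f(X_i)-\mathbb Ef(X)\big).$$
By (6), the class $\mathcal F$ has at most $G=2^{CJ+1}(CA)^r$ distinct restrictions to any $2N$ points.

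Let $X_1',\dots,X_N'$ be a second, independent sample, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of both samples. For $\lambda>0$,
$$\begin{aligned}
\mathbb E\,e^{\lambda Z}
&\le\mathbb E\sup_{f\in\mathcal F}\exp\Big(\lambda\sum_i\big(f(X_i)-f(X_i')\big)\Big)\\
&=\mathbb E\sup_{f\in\mathcal F}\exp\Big(\lambda\sum_i\sigma_i\big(f(X_i)-f(X_i')\big)\Big)\\
&\le G(\cosh2\lambda)^N\le Ge^{2N\lambda^2}.
\end{aligned}$$
The first line is Jensen's inequality over the second sample. The second holds because exchanging $X_i$ with $X_i'$ preserves the joint distribution. For the third, fix both samples, bound the supremum by the sum over the at most $G$ restrictions, and average each term over the signs. Markov's inequality with $\lambda=\varepsilon/4$ now gives, for every $\varepsilon>0$,
$$\Pr\Big(\sup_{\mathcal M,\Pi}|L-L_N|>\varepsilon B\Big)\le2^{CJ+1}(CA)^re^{-N\varepsilon^2/8}.\tag{7}$$

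### E. Collecting the Constants

If $N\delta^2/6\le170$, then $N\delta^4/128<2<\log8$, so (2) is negative and there is nothing to prove. By (1), we may therefore assume $J\le CN\delta^2/6$.

Take $\varepsilon=C\delta$ in (7). We have $CA\le A^C$ because $A\ge2$, and $(\log2)/6<15/128$. The right side of (7) is thus at most
$$2\big(2^JA^re^{-CN\delta^2/8}\big)^C\le2z^C,\qquad z=A^re^{-CN\delta^2/128}.$$
A probability bounded by $2z^C$ is also bounded by $2z$, whether $z\le1$ or $z>1$. Adding (5), we conclude that with probability at least
$$1-2A^re^{-CN\delta^2/128}-P(N,\delta),\tag{8}$$
which is no smaller than (2),
$$\sup_{\mathcal M,\Pi}|L-\hat L|\le C\delta\log\frac1\theta+\delta\log\frac2{\theta\delta}\le\Delta.$$
This is (3). On this event, every $(\mathcal M,\Pi)$ satisfies
$$L(\mathcal M^*,\Pi^*)\le\hat L(\mathcal M^*,\Pi^*)+\Delta\le\hat L(\mathcal M,\Pi)+\Delta\le L(\mathcal M,\Pi)+2\Delta,$$
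which proves (4). ∎

## IV. Discussion

The proof gives more than the theorem states. When $J\le CN\delta^2/6$, the probability (8) has $C\delta^2$ in the exponent where (2) has $\delta^4$. Moreover, (5) and (7) do not restrict $J$. For any finite label set, any $N\ge d+1$ and any $\alpha\in(0,1)$, they give
$$\sup_{\mathcal M,\Pi}|L-\hat L|\le B\sqrt{\frac{8\big(r\log(CA)+CJ\log2+\log(2/\alpha)\big)}{N}}+\delta\log\frac2{\theta\delta}$$
with probability at least $1-\alpha-P(N,\delta)$. Here the cost of estimating the posteriors does not grow with $C$.

The theorem also controls the information loss $\ell(\mathcal M)=I(X;Y)-I(K;Y)$ itself, where $K=K_{\mathcal M}(X)$. Let $Q_k$ be the distribution of $Y$ given $K=k$. Splitting $\log(P_X/\pi_K)$ into $\log(P_X/Q_K)+\log(Q_K/\pi_K)$ gives
$$L(\mathcal M,\Pi)=\ell(\mathcal M)+\mathbb E\,D(Q_K\|\pi_K).$$
The last term is nonnegative. If $\theta<1/J$, the admissible choice $\pi_k=(1-J\theta)Q_k+\theta$ makes it at most $-\log(1-J\theta)$. Whenever (4) holds, it follows that
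$$\ell(\mathcal M^*)\le\inf_{\mathcal M}\ell(\mathcal M)+2\Delta-\log(1-J\theta).$$

## Appendix: Why the Two Conditions Are Needed

In both examples the label is a function of the feature and $\hat P_x=P_x$, so $P(N,\delta)=0$. On the sample, this estimate is the point mass at $Y_i$.

*The number of labels.* We show that the theorem fails if the constant $1/6$ in (1) is replaced by $289$. Fix any $C$, $d$ and $\delta<1/(12C)$. Put $J=2\lceil144CN\delta^2\rceil$ and $n=CJ$. Take $N\ge d+1$ so large that
$$J\le289CN\delta^2,\qquad n\le2N,\qquad 8CA^re^{-N\delta^4/128}<C\delta.$$
Let $\mathcal X$ be the segment $[1,n]$ of a coordinate axis, let $X$ be uniform on $\{1,\dots,n\}$, and let $Y=X\bmod J$. Place the codevectors at the midpoints of the $C$ consecutive blocks of $J$ integers. The values of $X$ then correspond bijectively to the pairs $(k,y)$.

From each of $\{1,2\},\{3,4\},\dots$, select one point that occurs in the sample at least as often as its partner. Set $\pi_k(y)=2/J-\theta$ at the selected points and $\pi_k(y)=\theta$ at the others. The selected points have true mass $1/2$. Writing $1/2+T$ for their empirical mass, we obtain
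$$L-\hat L=T\log\Big(\frac2{J\theta}-1\Big),\qquad T=\frac1{2N}\sum_{j=1}^{n/2}|W_j|,$$
where $W_j$ is the difference between the two counts in the $j$th pair.

Each $W_j$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance is $v=2N/n\ge1$, and $\mathbb EW_j^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|W_j|\ge v^{3/2}/(\mathbb EW_j^4)^{1/2}\ge\sqrt v/2$, so
$$\mathbb ET\ge\sqrt{n/(32N)}\ge3C\delta.$$
Since $T\le1/2$, it follows that $\Pr(T>5C\delta/2)\ge C\delta$. This event does not depend on $\theta$. As $\theta\to0$, we have $\log(2/(J\theta)-1)\sim B$ and $\Delta\sim2C\delta B$. For small $\theta$, therefore, (3) fails with probability at least $C\delta$, which is more than (2) permits.

*The sample size.* Take $N=1$, $C=J=2$ and $\delta<1/8$. Let $X$ be uniform on two points of $\mathbb R^d$ with different labels, and let both $\pi_k$ assign probability $\theta$ to the unobserved label. Then $L-\hat L=\frac12\log\frac{1-\theta}{\theta}$, which exceeds $\Delta$ for small $\theta$. Thus (3) fails with probability one, although (2) tends to one as $d\to\infty$.
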